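# Testing Goodness-of-Fit Against Peaks of Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goodness-of-fit tests that are sensitive to sharp peaks tend to be weak against broad departures, and conversely. We show that for unimodal alternatives this conflict costs only a constant factor. Uniformity is tested by a histogram likelihood ratio, penalized for the number of bins. Suppose that the alternative density has at most $k$ modes, and that a test which knows this density up to a rotation attains error probabilities $\alpha,\beta\le 1/4$ with $n$ observations. Then the proposed test, which knows nothing about the density, attains them with $Ckn$ observations, where $C$ is an absolute constant. No smoothness or boundedness is assumed. The factor $k$ cannot be improved, and scans of interval counts do not have this property even for $k=1$. For every unimodal density, an explicit formula gives the optimal sample size up to absolute constants. We also treat periodic alternatives, at a cost logarithmic in the unknown frequency, and localized contamination with convex level sets in any fixed dimension.

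*Key words and phrases:* Goodness-of-fit; contaminated distributions; instance optimality; omnibus test; penalized likelihood.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $(0,1)$. We wish to test $H_0:f=1$. Testing a specified continuous distribution against absolutely continuous departures from it reduces to this problem. The function $f$ is then the likelihood ratio, written on the probability scale.

The Kolmogorov–Smirnov and Cramér–von Mises tests detect broad departures of size $n^{-1/2}$, but they miss narrow features. Following Bickel and Rosenblatt (1973), Huang (1995) used a kernel estimate of the roughness $\int (f')^2$ as a test statistic. She studied its power against contaminated densities

$$f(x)=1-s+\frac{s}{\sigma}\,\eta\Big(\frac{x-x_0}{\sigma}\Big).\tag{1.1}$$

Her test was better than the classical tests against sharp peaks and worse against broad alternatives. She asked how the two kinds of test could be combined into a more omnibus one.

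We ask how good such a test can be. It cannot compete with the Neyman–Pearson test at every alternative (see Janssen 2000), because it must pay for searching over the position $x_0$. We therefore compare it with an *oracle* that knows everything about $f$ except its position. Join the ends of $(0,1)$ to form a circle. Let $n^*(f,\alpha,\beta)$ be the smallest sample size at which some test has level $\alpha$ and has power at least $1-\beta$ at every rotation of $f$. This test may be designed for the particular $f$.

Our main result, Theorem 3.2, is that one fixed test of level $\alpha$ has power at least $1-\beta$ whenever

$$n\ \ge\ C\,k\;n^*(f,\alpha,\beta).\tag{1.2}$$

This holds for every density with at most $k$ modes and all $\alpha,\beta\le 1/4$. Thus, once the position of a peak is unknown, knowledge of its width, height and entire shape is worth only a constant factor.

Equivalently, in this range of error probabilities the test is uniformly most powerful against unimodal densities among rotation invariant tests, up to a constant factor in sample size. The competitors include the tests of Kuiper and Watson, spacings tests, scans, and the periodic versions of the Bickel–Rosenblatt and Huang tests with any kernel and bandwidth. Since $f$, $\alpha$ and $\beta$ may vary freely, (1.2) bounds the Pitman, Bahadur and Hodges–Lehmann efficiencies at once.

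Most earlier optimality results concern either the worst member of a class or a fixed shape. Minimax results are available for smoothness classes (Ingster and Suslina 2003; Fromont and Laurent 2006) and for $k$-modal distributions (Daskalakis et al. 2013). Data-driven smooth tests are efficient along fixed directions (Inglot and Ledwina 1996). Multiscale scans attain exact detection boundaries for features such as a box of unknown position and width (Arias-Castro, Donoho and Huo 2005; Dümbgen and Walther 2008; Rivera and Walther 2013). Cai and Yuan (2014) compare minimax rates for short Gaussian signals of known, smooth and arbitrary shape.

The closest result of the type (1.2) is due to Blanc, Canonne and Waingarten (2025). On a finite set, they come within a polylogarithmic factor of an oracle that knows the alternative up to relabeling. For location estimation, Wang and Gao (2026) match a known-shape oracle over a class of symmetric unimodal densities. To our knowledge, no goodness-of-fit test was known to satisfy (1.2), even for $k=1$.

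Several of our tools are borrowed. Penalized dyadic histograms are familiar in estimation (Donoho 1997; Kolaczyk and Nowak 2004; for a Bayesian version, Wong and Ma 2010). Ledwina (1994) used a penalty to select the dimension of a test. Bins that shrink geometrically toward a mode go back to Birgé (1987). The main new ingredient is a lower bound on $n^*$ that holds for every density and at all error levels up to $1/4$. Its proof truncates a likelihood ratio at all scales, as is done for multiplicative chaos (Berestycki 2017).

Section 2 defines the statistic and bounds its error probabilities. Section 3 compares it with the oracle. Computation and examples are given in Section 4, and proofs in the Appendix.

## 2 The test statistic

Throughout, $0<\alpha,\beta\le1/4$ and

$$a=\log(1/\alpha),\qquad b=\log(1/\beta).$$

The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. The symbol $\asymp$ means equality up to such constants.

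Write $|A|$ for the measure of a set $A$ and $N_A$ for the number of observations in it. Let $\mathcal P$ be a finite partition into $|\mathcal P|$ cells of positive measure. The histogram $f_{\mathcal P}$ is obtained by averaging $f$ over each cell. The log likelihood ratio for the cell counts is

$$\Lambda_n(\mathcal P)=\sum_{A\in\mathcal P}N_A\log\frac{N_A}{n|A|}.$$

Call $\mathcal P$ *dyadic* if it is obtained from $[0,1)$ by repeatedly halving a cell. The test statistic is

$$T_n=\sup_{\mathcal P\text{ dyadic}}\big\{\Lambda_n(\mathcal P)-7(|\mathcal P|-1)\big\}.\tag{2.1}$$

Here the roughness of a histogram is measured by its number of cuts, and it enters as a penalty. The bin width is free to vary from place to place.

**Theorem 2.1** *Under $H_0$, $P(T_n>2x)\le e^{-x}$ for all $n\ge1$ and $x>0$.*

A test of level $\alpha$ is therefore given by rejecting $H_0$ when

$$T_n>2a.\tag{2.2}$$

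To describe its power, let $K(q,p)=\int q\log(q/p)$. For a density $p$ and $t>0$, put $\theta=t/(t+b)$ and

$$J(p;t,b)=\min_q\Big\{\frac{K(q,1)}{t}+\frac{K(q,p)}{b}\Big\}=-\Big(\frac1t+\frac1b\Big)\log\int p^\theta .\tag{2.3}$$

The minimum is over densities and is attained at $q=p^\theta/\int p^\theta$. Quantities of this kind govern tests between two simple hypotheses (Hoeffding 1965; Pensia, Jog and Loh 2024). We use two properties, which follow from (2.3) and Jensen's inequality.

- **(J1)** $J$ is nonincreasing in $t$ and $b$, and $J(p;\lambda t,b)\ge J(p;t,b)/\lambda$ for $\lambda\ge1$.
- **(J2)** Averaging $p$ over disjoint sets does not increase $J$.

**Theorem 2.2** *For any density $f$, finite partition $\mathcal P$ and $t>0$, the condition $nJ(f_{\mathcal P};t,b)\ge2$ implies $P_f\{\Lambda_n(\mathcal P)\le t\}\le\beta$. If in addition $\mathcal P$ is dyadic and $t\ge2a+7(|\mathcal P|-1)$, the test (2.2) has power at least $1-\beta$ at $f$.*

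In particular, the test keeps the usual guarantee of the Kolmogorov–Smirnov test, with no condition on shape.

**Corollary 2.1** *Let $F$ be the distribution function of $f$, and let $\Delta=\sup_x|F(x)-x|>0$. The test (2.2) has power at least $1-\beta$ if $n\ge C(a+b)/\Delta^2$.*

## 3 Optimal power

The definition of $n^*$ extends to the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with translations in place of rotations. Randomized tests are allowed. By averaging over translations, $n^*$ is also the smallest sample size at which an invariant test of level $\alpha$ has power $1-\beta$ at $f$.

We first bound what the oracle can do. For a set $W$, let $f^W$ equal $f$ outside $W$, and the average of $f$ over $W$ inside it.

**Theorem 3.1** *Let $f$ be any density on $\mathbb T^d$ with $n^*(f,\alpha,\beta)<\infty$. Let $W_1\supset W_2\supset\cdots$ be any measurable sets with $|W_j|\le2^{-j}$. Then, for some $j\ge1$,*

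$$n^*(f,\alpha,\beta)\;J(f^{W_j};a+j,b)\ \ge\ c .$$

In words, the oracle can use what lies inside a set of measure $2^{-j}$ only by working at a level exponentially small in $j$. The penalty in (2.1) is of the same order when the following condition holds.

**Condition (M$_k$):** The circle can be cut into at most $2k$ open arcs, on each of which $f$ is monotone.

This is what we mean by having at most $k$ modes. Every monotone, unimodal or U-shaped density on $(0,1)$ satisfies (M$_1$). Jumps, poles and intervals of zeros are allowed.

**Theorem 3.2** *If $f$ satisfies (M$_k$), the test (2.2) has power at least $1-\beta$ at $f$ for every $n\ge Ck\,n^*(f,\alpha,\beta)$.*

The test does not depend on $f$, $k$ or $\beta$. It can be made invariant by first rotating the data at random, and the theorem remains true.

For a single mode we can also evaluate $n^*$. Let $\bar f_{j,u}$ be the histogram of $f$ with $2^j$ equal bins and origin $u$. Put

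$$J_j=\inf_uJ(\bar f_{j,u};a+j,b),\qquad K_j=\inf_uK(\bar f_{j,u},1).$$

**Theorem 3.3** *If $f$ satisfies (M$_1$), then*

$$n^*(f,\alpha,\beta)\asymp1+\inf_{j\ge1}\frac1{J_j},\qquad n^*(f,\alpha,\tfrac14)\asymp\inf_{j\ge1}\frac{\log(2^j/\alpha)}{K_j}.\tag{3.1}$$

The next theorem shows that the factor $k$ is necessary, and that examining one interval at a time is not enough. A *scan test* rejects when $(|A|,N_A)\in\mathcal R$ for some arc $A$. The Borel set $\mathcal R$ may depend on $n$, $\alpha$ and $f$. Kuiper's test is an example, as is the likelihood ratio scan over all arcs with any scale-dependent critical values.

**Theorem 3.4** *(i) For each $k$ there are an integer $n_0$ and a finite family of densities satisfying (M$_k$), each with $n^*(f,\frac14,\frac14)\le n_0$, such that any test of level $\frac14$ with power at least $\frac34$ throughout the family needs at least $ckn_0$ observations.*

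*(ii) For each $D$ there are a continuous density $f$ satisfying (M$_1$) and a level $\alpha$ such that $n^*(f,\alpha,\frac14)$ is finite, but no scan test of level $\alpha$ with at most $D\,n^*(f,\alpha,\frac14)$ observations has power $\frac34$ or more at $f$.*

Huang was also concerned with high frequency alternatives. Let $T_n^{(r)}$ be the statistic (2.1) computed from the values $rX_i$ modulo 1.

**Corollary 3.1** *The test that rejects when $T_n^{(r)}>2a+2\log\{r(r+1)\}$ for some integer $r\ge1$ has level $\alpha$. If $f(x)=f_1(rx)$ and $f_1$ satisfies (M$_k$), its power is at least $1-\beta$ for*

$$n\ge C(k+\log r)\,n^*(f,\alpha,\beta).$$

*No test can replace $\log r$ by a term of smaller order.*

Finally we consider the multivariate form of (1.1).

**Condition (Q):** $f=1-s+h$ on $\mathbb T^d$, where $\int h=s\le1$ and $h_0\le h\le Bh_0$ for some $B\ge1$. The function $h_0\ge0$ vanishes outside a translate of $[0,\frac12]^d$, and its level sets $\{h_0>y\}$ are convex subsets of that cube.

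With $B=1$ this covers every log-concave contamination supported in such a cube, however elongated. With $B>1$ the peak may be arbitrarily rough within its envelope.

**Theorem 3.5** *For each $d$ there is a test of level $\alpha$, depending only on $d$, $n$ and $\alpha$, whose power is at least $1-\beta$ whenever $f$ satisfies (Q) and $n\ge C(d,B)\,n^*(f,\alpha,\beta)$.*

## 4 The test in action

The statistic is $T_n=V([0,1))$, where, for a dyadic interval $I$ with halves $I'$ and $I''$,

$$V(I)=\max\Big\{N_I\log\frac{N_I}{n|I|},\ V(I')+V(I'')-7\Big\}.$$

A cut of $I$ gains at most $N_I\log2$, so the recursion can stop at cells with ten or fewer observations. For a bounded density the expected work is $O(n\log n)$. Using the exact null quantile in place of $2a$ can only increase the power.

The following densities satisfy (M$_1$), so the test attains each stated sample size up to a constant. In the calculations we write $K(p,1)=\int(p\log p-p+1)$. The integrand is of order $(p-1)\log p$ for $p\ge1$, and of order $(1-p)^2$ for $p\le1$.

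**Example 1:** Take (1.1) with $0<s\le1$, $\sigma\le1/8$, and $\eta$ a bounded unimodal density on $[-1,1]$. With constants depending on $\sup\eta$,

$$K_j\le Cs\log\{1+s\min(2^j,1/\sigma)\}.$$

A matching lower bound holds for $1/\sigma\le2^j<2/\sigma$, by pooling the bins that meet $[x_0-\sigma,x_0+\sigma]$. This $j$ attains the infimum in (3.1) up to a constant, because $\log(1+sm)/\log(1+m)$ is nondecreasing in $m$. Hence

$$n^*(f,\alpha,\tfrac14)\asymp\frac{\log\{1/(\sigma\alpha)\}}{s\log(1+s/\sigma)}.$$

For $s=n^{-\varepsilon}$ and $\sigma=n^{-\gamma}$ with $\gamma>0$, the test reaches the optimal boundary $\varepsilon=\min\{1,(1+\gamma)/2\}$, which is familiar for boxes. By Theorem 3.1 of Huang (1995), the roughness test with a bandwidth of smaller order than $\sigma$, in the range she considers, has only trivial power beyond $\varepsilon=1/2+\gamma/4$.

**Example 2:** Take (1.1) with $\eta(x)=|x|^{-1/2}/4$ on $[-1,1]$, small $\sigma$, and $s\le\sigma^{3/2}$. Then $K_j\le\int(\bar f_{j,u}-1)^2\le Cjs^2/\sigma$ for all $j$. When $2^j\asymp\sigma^{-2}$ the histogram is bounded, and both inequalities can be reversed up to constants. Hence

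$$n^*(f,\tfrac14,\tfrac14)\asymp\sigma/s^2 .$$

The factor $\log(1/\sigma)$ of Example 1 has disappeared. The information is spread evenly over many scales, and $T_n$ adds up their contributions.

**Example 3:** Let $f$ vanish on an arc of length $\sigma\le1/2$ and be constant elsewhere. Taking $q=p$ in (2.3) gives $J_j\le C\sigma\min(1,2^j\sigma)/(a+j)$. If $2^j\ge4/\sigma$, the histogram vanishes on a set of length at least $\sigma/2$, so $J_j\ge\sigma/\{2(a+j)\}$. Thus $n^*\asymp\sigma^{-1}\log\{1/(\sigma\alpha)\}$, however small $\beta$ is.

The constants given by our proofs are large. We have not optimized them or studied the test by simulation. Composite null hypotheses are not covered.

## 5 Appendix—Proofs

Write $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$.

**Proof of Theorem 2.1:** Let $Y$ be binomial$(N,p)$ and $\Lambda=N\,\mathrm{kl}(Y/N,p)$. Chernoff's bound gives $P(\Lambda>x)\le2e^{-x}$, so $Ee^{\Lambda/2}\le3$.

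Reveal the cell counts of a partition one at a time. By the chain rule, $\Lambda_n(\mathcal P)$ is a sum of $|\mathcal P|-1$ terms, each of which has this form conditionally on the earlier counts. Therefore, for any finite partition,

$$E_0\,e^{\Lambda_n(\mathcal P)/2}\le3^{|\mathcal P|-1}.\tag{5.1}$$

There are at most $4^r$ dyadic partitions with $r$ cuts. Hence

$$P_0(T_n>2x)\le e^{-x}\sum_{r\ge1}(12e^{-7/2})^r\le e^{-x}.\qquad\square$$

**Proof of Theorem 2.2:** Put $p=f_{\mathcal P}$, $\rho=\int p^\theta$ and $S=\sum_i\log p(X_i)$. The empirical histogram maximizes the likelihood among histograms on $\mathcal P$. Comparing it with $p^\theta/\rho$ gives $\Lambda_n(\mathcal P)\ge\theta S-n\log\rho$. Also $E_fe^{-(1-\theta)S}=\rho^n$. By Markov's inequality,

$$P_f\{\Lambda_n(\mathcal P)\le t\}\le\rho^n\exp\Big\{\frac{1-\theta}{\theta}(t+n\log\rho)\Big\}=\exp\{b-bnJ(p;t,b)\}\le e^{-b}.$$

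The second assertion follows from (2.1). $\square$

**Proof of Corollary 2.1:** Since $K(q,p)\ge\int(\sqrt q-\sqrt p)^2$, definition (2.3) gives

$$J(p;t,b)\ge\frac{\int(\sqrt p-1)^2}{2(t+b)}.$$

Let $l=\lceil\log_2(2/\Delta)\rceil$. As $F$ is monotone, $|F(x)-x|\ge\Delta/2$ at some multiple $x$ of $2^{-l}$. The interval $[0,x)$ is a union of dyadic intervals of distinct lengths $2^{-i}$, with $1\le i\le l$. For one of them, probability and length differ by at least $\Delta/(4i^2)$.

This interval is a cell of a dyadic partition $\mathcal P$ with $i$ cuts, and

$$\int(\sqrt{f_{\mathcal P}}-1)^2\ge c\min\{2^i\Delta^2/i^4,\ \Delta/i^2\}\ge c\,i\Delta^2,$$

because $l^3\Delta\le C$. Apply Theorem 2.2 with $t=2a+7i$. $\square$

The remaining proofs use the nonnegative functions

$$\kappa(x,y)=x\log\frac xy-x+y,\qquad\psi_\theta(y)=\frac{\theta y+1-\theta-y^\theta}{\theta(1-\theta)}.$$

Note that $\psi_\theta(1)=\psi_\theta'(1)=0$ and $\psi_\theta''(y)=y^{\theta-2}$. The inequality $-\log\rho\ge1-\rho$ and direct substitution give

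$$J(p;t,b)\ge\frac{\int\psi_\theta(p)}{t+b}=\frac{\int\kappa(p^\theta,1)}{t}+\frac{\int\kappa(p^\theta,p)}{b}.\tag{5.2}$$

Comparison of second derivatives gives

$$\psi_\theta(y)\ge\tfrac12\kappa(1,y)\quad\text{if }y^\theta\ge\tfrac12 .\tag{5.3}$$

We also use the standard inequality, for laws $P,Q$ and a possibly randomized event $E$,

$$Q(E)\le\frac{K(Q,P)+\log2}{\log\{1/P(E)\}}.\tag{5.4}$$

The divergence between Poisson processes with intensities $q_1$ and $q_2$ is $\int\kappa(q_1,q_2)$.

**Proof of Theorem 3.1:** *Step 1: reductions.* Take a test based on $n$ observations, with level $\alpha$ and with power at least $1-\beta$ at all translates of $f$. A majority vote over $r$ independent samples has errors at most $\alpha^{r/10}$ and $\beta^{r/10}$. This follows from Chernoff's bound, since $4x(1-x)\le x^{1/5}$ for $x\le1/4$. By (J1), at the cost of changing $c$, we may therefore assume that $a$ and $b$ exceed a large absolute constant.

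Suppose that, for a small absolute constant $\delta$,

$$nJ(f^{W_j};a+j,b)\le\delta\quad\text{for all }j\ge1.\tag{5.5}$$

We derive a contradiction. The constants $C$ below do not depend on these two choices. Put

$$\ell=\lceil6\max(a,\log n)\rceil,\quad t=a+\ell,\quad\theta=\frac t{t+b},\quad W=W_\ell,\quad p=f^W.$$

If a function $q\ge0$ has a constant value $q_0$ on $W$, then

$$n\int\kappa(q,1)\le\delta t\quad\text{implies}\quad n\int_Wq\le e^{-a}+4\delta.\tag{5.6}$$

Indeed, if $q_0\le2^{\ell/2}$, then $n|W|q_0\le n2^{-\ell/2}\le e^{-a}$. Otherwise $\kappa(q_0,1)\ge q_0(\log q_0-1)\ge q_0t/4$, because $t\le7\ell/6$ and $\ell$ is large.

*Step 2: the case $a\ge\log n$.* Here $t\le8a$. The minimizer $q$ in (2.3) satisfies $nK(q,1)\le\delta t$ and $nK(q,p)\le\delta b$. The density $q'=qf/p$, taken to be zero where $p=0$, agrees with $q$ outside $W$. It satisfies $K(q',f)=K(q,p)$.

By (5.4), the test rejects under $q$ with probability at most $8\delta+(\log2)/a$. It accepts under $q'$ with probability at most $\delta+(\log2)/b$. By (5.6), the two sample laws differ in total variation by at most $e^{-a}+4\delta$. These three bounds add up to less than one, which is impossible.

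*Step 3: an intermediate intensity.* From now on $a<\log n$, so $\ell\le7\log n$ and $t\le8\log n$. Replace the sample size by a Poisson variable with mean $\nu=4n$. Apply the test to $n$ of the points, chosen at random, and reject if there are fewer than $n$. The latter event has probability at most $e^{-n}\le\alpha$. The new test has level $2\alpha$, and its type II error is still at most $\beta$.

Set $W_0=\mathbb T^d$, and define

$$M=\{x\notin W:\tfrac12\le f(x)^\theta\le2\},\qquad M_j=M\setminus W_j\quad(0\le j\le\ell).$$

From (5.2) and (5.5) with $j=\ell$,

$$n\int\kappa(p^\theta,1)\le\delta t,\qquad n\int\kappa(p^\theta,p)\le\delta b.\tag{5.7}$$

For $j\le\ell$ the exponent $(a+j)/(a+j+b)$ is at most $\theta$. So (5.3) applies on $M$ with this exponent, and (5.2) and (5.5) give

$$n\int_{M_j}\kappa(1,f)\le2\delta(a+j+b).\tag{5.8}$$

Let $j_0$ be the largest $j\in\{1,\dots,\ell\}$ with $a+j\le b$, or $0$ if there is none. Define

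$$q=0\ \text{ on }W,\qquad q=1\ \text{ on }M_{j_0},\qquad q=f^\theta\ \text{ elsewhere},$$

and put $g=q-1$. We claim that

$$\nu\int\kappa(q,f)\le28\delta b+1,\tag{5.9}$$

$$\nu\int\kappa(q,1)\le4\delta t+1,\tag{5.10}$$

$$\nu\int_{M_j}g^2\le128\delta(a+j)\qquad(0\le j\le\ell).\tag{5.11}$$

For (5.9), the inequality $y\le2\kappa(x,y)+2x$, together with (5.6) and (5.7), gives

$$n\int_W\kappa(0,f)=n\int_Wp\le2\delta b+2(e^{-a}+4\delta).$$

The set $M_{j_0}$ contributes at most $4\delta b$ to $n\int\kappa(q,f)$, by (5.8). The rest contributes at most $\delta b$, by (5.7).

Inequality (5.10) follows from (5.7) and $\nu|W|\le1$.

In (5.11) the integral is zero for $j\le j_0$. For $j>j_0$ we have $b<a+j$. On $M$ we have $g^2\le8\kappa(1,f^\theta)\le8\kappa(1,f)$, so (5.8) gives the claim.

*Step 4: overlaps of translates.* Outside $M$ we have $q\notin[\frac12,2]$, and hence $|g|\le4\kappa(q,1)$. Also $M_{i+1}\setminus M_i\subset W_i$. By the Cauchy–Schwarz inequality, (5.10) and (5.11), for $0\le j\le\ell$,

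$$\sqrt\nu\int_{M_j^c}|g|\le C\sum_{i\ge j}2^{-i/2}\sqrt{a+i+1}+\frac{C\log n}{\sqrt n}\le C\sqrt a\,e^{-j/20}.$$

The last step uses $j\le7\log n$. Since $M_0$ is empty, the case $j=0$ bounds $\sqrt\nu\int|g|$. Therefore

$$R_j(v)=\nu\int_{M_j^c}|g(x)g(x+v)|\,dx\quad\text{satisfies}\quad\int R_j(v)\,dv\le Cae^{-j/20}.\tag{5.12}$$

Put $M_{\ell+1}=\mathbb T^d$, so that $R_{\ell+1}=0$.

*Step 5: a truncated second moment.* Let $Q_u$ be the law of the Poisson process with intensity $\nu q(\cdot-u)$. For a set $A$, define

$$L_u(A)=\exp\Big(-\nu\int_Ag\Big)\prod_{X_i\in A+u}q(X_i-u).$$

Then $L_u=L_u(A)L_u(A^c)$ is the likelihood ratio of $Q_u$ to the null law. The Poisson product formula gives

$$E_0\{L_u(A)L_{u'}\}=\exp\Big\{\nu\int_Ag(x)g(x+u-u')\,dx\Big\}.\tag{5.13}$$

Let $G_u$ be the event that $L_u(M_j)\le e^{(a+j)/40}$ for all $0\le j\le\ell+1$. For $j\le\ell$, Markov's inequality with (5.11) and (5.13) shows that the $j$th condition fails with $Q_u$-probability at most $e^{-(a+j)/80}$. The last condition fails with null probability at most $e^{-t/40}$. By (5.4) and (5.10), it fails with $Q_u$-probability at most $160\delta+80/t$. Hence $Q_u(G_u)\ge3/4$.

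Let $j(v)$ be the smallest $j$ with $R_j(v)\le1$. On $G_u$ we have $L_u\le e^{(a+j)/40}L_u(M_j^c)$ for every $j$. Taking $j=j(u-u')$ and using (5.13),

$$E_0\{L_u1_{G_u}L_{u'}\}\le\exp\big[1+\{a+j(u-u')\}/40\big].$$

For $j\ge1$, (5.12) shows that $\{v:j(v)=j\}$ has measure at most $Cae^{-(j-1)/20}$. Thus $\bar L=\int L_u1_{G_u}\,du$ satisfies $E_0\bar L^2\le Cae^{a/40}$. By the Cauchy–Schwarz inequality,

$$\int Q_u(\text{reject})\,du\le\tfrac14+\big(2e^{-a}\,Cae^{a/40}\big)^{1/2}<\tfrac12 .$$

So the test accepts with probability greater than $1/2$ under some $Q_u$. Now compare $Q_u$ with the process of intensity $\nu f(\cdot-u)$. By (5.4) and (5.9), the same probability is at most $28\delta+2/b<1/2$. This contradiction completes the proof. $\square$

Two lemmas connect this bound with the test.

**Lemma 5.1** *Let $\theta=t/(t+b)$ and $D\ge2$. Suppose that the densities $p$ and $\tilde p$ satisfy*

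$$\int\psi_\theta(\tilde p)\le D\int\psi_\theta(p),\qquad\int p^\theta\le D\int\tilde p^{\,\theta}.$$

*Then $J(\tilde p;t,b)\le D^3J(p;t,b)$.*

**Proof:** Put $\rho=\int p^\theta$ and $\tilde\rho=\int\tilde p^{\,\theta}$. If $\tilde\rho\le D^{-2}$, then $\rho\le\tilde\rho^{1/2}$. Otherwise

$$\log(1/\tilde\rho)\le D^2(1-\tilde\rho)\le D^3(1-\rho)\le D^3\log(1/\rho).\qquad\square$$

**Lemma 5.2** *Let $f$ satisfy (M$_k$). There are nested sets $W_j$ with $|W_j|\le2^{-j}$, which move with $f$ under rotations, such that the following holds. For each $j\ge1$ there is a dyadic partition $\mathcal P$, with at most $76kj$ cuts and no cell shorter than $2^{-j}/(64k)$, for which*

$$\max\{J(f^{W_j};t,b),\ J(\bar f_{j,0};t,b)\}\le125\,J(f_{\mathcal P};t,b)\quad\text{for all }t>0 .$$

**Proof:** Choose a nonempty set $S$ of at most $4k$ points such that, on each remaining arc, $f$ is monotone and $f-1$ does not change sign. Let $W_j$ consist of the points within distance $2^{-j}/(8k)$ of $S$.

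For a half-open dyadic interval $I$, let $I^*$ be its union with its two neighbors of equal length on the circle. Call $I$ *marked* if $I^*$ meets $S$. There are at most $12k$ marked intervals of each length, and the parent of a marked interval is marked.

Put $l=j+\lceil\log_2(32k)\rceil$. Form $\mathcal P$ by halving every marked interval longer than $2^{-l}$. The number of cuts is at most

$$\sum_{i<l}\min(2^i,12k)\le64k+12kj\le76kj.$$

The union $Z$ of the cells of length $2^{-l}$ lies within distance $2^{2-l}$ of $S$, so $Z\subset W_j$. Let $\tilde f$ equal $f_{\mathcal P}$ on $Z$ and $f$ elsewhere. Both $f^{W_j}$ and $\bar f_{j,0}$ are obtained from $\tilde f$ by averaging. By (J2), it suffices to compare $\tilde f$ with $f_{\mathcal P}$.

Let $I$ be a cell outside $Z$, and let $I'$ be an adjacent cell. The cell $I$ is unmarked. We have $|I'|\ge|I|/2$, since otherwise the marked parent $I''$ of $I'$ would satisfy $(I'')^*\subset I^*$.

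Moreover, $I$ and $I'$ lie in the same arc of the complement of $S$. If $|I'|\le|I|$, this holds because $I'\subset I^*$. If $|I'|>|I|$, it holds because $I'$ is unmarked and $I\subset(I')^*$.

Let $\chi$ be either $\psi_\theta$ or $y\mapsto y^\theta$. It is monotone on the range of $f$ over this arc. So, for one of the two adjacent cells $I'$, all values of $\chi(\tilde f)$ and $\chi(f_{\mathcal P})$ on $I$ are at most all their values on $I'$. Each cell is used as $I'$ at most twice, and $\tilde f=f_{\mathcal P}$ on $Z$. Summing over $I$, each of $\int\chi(\tilde f)$ and $\int\chi(f_{\mathcal P})$ is at most five times the other. Apply Lemma 5.1 with $D=5$. $\square$

**Proof of Theorem 3.2:** Apply Theorem 3.1 to the sets of Lemma 5.2. For some $j$, the corresponding partition satisfies

$$n^*J(f_{\mathcal P};a+j,b)\ge c.\tag{5.14}$$

Take $t=532k(a+j)$, which is at least $2a+7(|\mathcal P|-1)$. By (J1), $J(f_{\mathcal P};t,b)\ge c/(kn^*)$. Theorem 2.2 gives the result. $\square$

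**Proof of Theorem 3.3:** Fix $j$, and apply Lemma 5.2 and Theorem 2.2 to each rotation of $f$. If $n\ge C/J_j$, the test (2.2) has power at least $1-\beta$ at all of them. Thus $n^*\le1+C\inf_jJ_j^{-1}$.

Conversely, the sets $W_j$ move with $f$, so one value of $j$ gives (5.14) for all rotations. The cells of $\mathcal P$ have length at least $2^{-j-6}$. By (J1) and (J2), $n^*J_{j+6}\ge c$. Since $n^*\ge1$, the first formula follows.

Now let $b=\log4$, $t=a+j$ and $p=\bar f_{j,u}$, so that $p\le2^j$. For $y\le2^j$ we have $\psi_\theta''(y)\ge2^{-j(1-\theta)}/y\ge2^{-b}/y$. Thus $\psi_\theta(y)\ge2^{-b}\kappa(y,1)$. By (5.2) and the choice $q=p$ in (2.3),

$$\frac{2^{-b}K(p,1)}{t+b}\le J(p;t,b)\le\frac{K(p,1)}t .$$

As $K(p,1)\le j\log2$, the second formula follows from the first. $\square$

**Proof of Theorem 3.4:** (i) Let $m=4k^2$. Divide the circle into $k$ blocks of $m$ cells, each cell of length $w=1/(km)$. Choose one cell in each block. Let $g$ equal $\frac12$ on the left half of each chosen cell, $-\frac12$ on its right half, and zero elsewhere. Then $f=1+g$ satisfies (M$_k$), and $\int g^2=1/(4m)$.

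The squared jumps of $g$ sum to at most $2k$. Hence, for $|v|\le w/8$,

$$\int g(x)g(x+v)\,dx\ge kw/4-k|v|\ge1/(8m).$$

Let the oracle reject if $\sum_ig(X_i-u)\ge n/(16m)$ for one of $8km$ equally spaced values of $u$. The summands are bounded, and they have variance at most $1/m$ under both hypotheses. Bernstein's inequality bounds both errors by $8km\,e^{-cn/m}$. We may therefore take $n_0=\lceil Cm\log m\rceil$.

Now choose the cells independently and uniformly, and let $g'$ be an independent copy of $g$. If $n\le2km\log m$, the likelihood ratio of the mixture has second moment

$$E\Big(1+\int gg'\Big)^n\le\Big(1+\frac{e^{nw/4}}m\Big)^k\le e^{1/2}<2 .$$

The total variation distance from the null is then less than $1/2$. So the two errors cannot both be at most $1/4$.

(ii) Represent the circle by $[-\frac12,\frac12]$. Let $g$ be $\max(|x|,\sigma)^{-1/2}$ minus its mean. Let $f=1+\tau g$, with $\tau>0$ so small that $\frac12\le f\le2$. Write $F(A)=\int_Af$. Every arc satisfies $(\int_Ag)^2\le16|A|(1-|A|)$. Therefore

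$$\sup_A\mathrm{kl}(F(A),|A|)\le16\tau^2,\qquad K(f,1)\ge\frac{\tau^2}4\int g^2 .$$

Since $f$ is continuous, $K_j\to K(f,1)$. By (3.1), $n^*(f,\alpha,\frac14)\le Ca/K(f,1)$ for all small $\alpha$. Now $\int g^2\to\infty$ as $\sigma\to0$. We can thus fix $\sigma$ and $\tau$ so that, for small $\alpha$, the bound $n\le Dn^*$ implies $a/n\ge32\tau^2$.

Suppose that scan tests with such sample sizes have power at least $3/4$ along a sequence $\alpha\to0$. Their power is at most $2^n\alpha$, so $n\to\infty$. An arc of length $z$ has count $N$ with null probability at least $(n+1)^{-1}\exp\{-n\,\mathrm{kl}(N/n,z)\}$. Hence

$$(z,N)\in\mathcal R\quad\text{implies}\quad\mathrm{kl}(N/n,z)\ge32\tau^2-o(1).\tag{5.15}$$

With probability tending to one under both hypotheses, all spacings exceed $n^{-3}$. On this event, the set of pairs $(|A|,N_A)$ with $\min(|A|,1-|A|)<n^{-3}$ does not depend on the sample. So none of these pairs lies in $\mathcal R$.

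For the other arcs, apply Chernoff's bound on a grid of mesh about $(\log n)/n$. With probability tending to one under $f$, it gives $N_A\le C(n|A|+\log n)$ for all arcs. Also $\mathrm{kl}(x,z)\le x\log(x/z)+2z$ for $z\le1/2$. For a fixed $\zeta\le1/2$, it follows that

$$\mathrm{kl}(N_A/n,|A|)\le C\zeta+o(1)\quad\text{when }n^{-3}\le|A|\le\zeta .$$

The same holds for the complements of these arcs. For $\zeta\le|A|\le1-\zeta$, the Glivenko–Cantelli theorem gives the uniform bound $16\tau^2+o_P(1)$. Taking $\zeta$ small and using (5.15), we find that the power tends to zero. This is a contradiction. $\square$

**Proof of Corollary 3.1:** Under $H_0$, $rX_i$ is uniform modulo 1. By Theorem 2.1 the level is at most $\sum_r\alpha/\{r(r+1)\}=\alpha$.

Under $f$, the values $rX_i$ modulo 1 have density $f_1$. They are sufficient for the family consisting of the null and the rotations of $f$, so $n^*(f,\alpha,\beta)=n^*(f_1,\alpha,\beta)$. Repeat the proof of Theorem 3.2 with $t=C(k+\log r)(a+j)$.

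For the last assertion, the densities $1+\cos2\pi rx$ all have the same finite value of $n^*(\cdot,\frac14,\frac14)$. The uniform mixture of their sample laws over $r\le R$ has second moment at most $1+e^{n/2}/R$. A test of level $1/4$ with power $3/4$ at each of them therefore needs $n\ge2\log R$. $\square$

**Proof of Theorem 3.5:** *The test.* By John's ellipsoid theorem there is $\Gamma=\Gamma(d)\ge2$ such that every convex body $A$ lies in an open parallelepiped of volume less than $\Gamma|A|$. Put $r=1/(2\Gamma)$.

By Blaschke's selection theorem, the convex bodies in $[0,1]^d$ of volume at least $r/\Gamma$ form a compact set in the Hausdorff metric. A finite number $m$ of parallelepipeds therefore suffices for all of them. Transporting these by affine maps gives every parallelepiped $P$ a list of $m$ *children* with the following property. Each convex $A\subset P$ with $|A|\ge r|P|/\Gamma$ lies in a child of volume at most $\Gamma|A|$.

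Consider chains $P_0,\dots,P_j$ with $j\ge1$. Here $P_0$ is one of the $4^d$ cubes of side $3/4$ with corners on the grid of mesh $1/4$, and each later member is a child of the preceding one. Regard $E_i=P_0\cap\dots\cap P_i$ as a subset of the torus. The chain defines a partition $\mathcal P$ with cells

$$P_0^c,\qquad A_i=E_i\setminus E_{i+1}\quad(0\le i<j),\qquad A_j=E_j,$$

where null cells are omitted.

Choose $\lambda=\lambda(d)\ge2$ so that $\sum_{j\ge1}4^dm^j3^{j+1}e^{-\lambda j/2}\le1$. Reject if $\Lambda_n(\mathcal P)>2a+\lambda j$ for some chain. By (5.1), this test has level $\alpha$.

*Choice of a chain.* Let $f$ satisfy (Q). Constants may now depend on $d$ and $B$. Choose $P_0$ to contain the cube in (Q). There are nested convex sets $W_0=P_0\supset W_1\supset\cdots$ and numbers $0=y_0\le y_1\le\cdots$ such that

$$|W_i|=r^i|P_0|,\qquad h_0\ge y_i\text{ on }W_i,\qquad h_0\le y_i\text{ outside }W_i .$$

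To construct them, let $y_i$ be the least $y\ge0$ with $|\{h_0>y\}|\le r^i|P_0|$. Obtain the required volume by Minkowski interpolation between $\{h_0>y_i\}$ and $\{h_0\ge y_i\}\cap W_{i-1}$. If the first set is empty, use a point of the second in its place.

Choose the chain so that $W_i\subset P_i$ and $|P_i|\le\Gamma|W_i|$, and stop it at any $j\ge1$. Then $|E_{i+1}|\le|W_i|/2$. So $A_i$ contains at least half of $W_i$, and $|A_i|\asymp|W_i|$.

Let $\bar h_i$ be the mean of $h$ on $A_i$, and let $z\ge y_j$ be its mean on $W_j$. Then

$$\frac{y_i}{2\Gamma}\le\bar h_i\le By_{i+1}\quad(i<j),\qquad\frac z\Gamma\le\bar h_j\le Bz.\tag{5.16}$$

*Comparison.* Since $\psi_\theta''$ is decreasing, $\psi_\theta(1+s)\le\psi_\theta(1-s)$. For the same reason, $\psi_\theta(1+Dx)\le D^2\psi_\theta(1+x)$ for $x\ge0$ and $D\ge1$. Treating the cases $x'\le2s$ and $x'>2s$ separately, we obtain

$$\psi_\theta(1-s+x)\le C\{\psi_\theta(1-s)+\psi_\theta(1-s+x')\}\quad\text{if }0\le x\le2\Gamma Bx'.$$

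By (5.16), $h\le2\Gamma B\bar h_{i+1}$ on $W_i\setminus W_{i+1}$ for $i<j$, and $z\le\Gamma\bar h_j$. Also $f_{\mathcal P}=1-s$ on $P_0^c$, which has measure at least $1/4$. Therefore

$$\int\psi_\theta(f^{W_j})\le C\Big\{\psi_\theta(1-s)+\sum_{i=1}^j|A_i|\,\psi_\theta(1-s+\bar h_i)\Big\}\le C\int\psi_\theta(f_{\mathcal P}).$$

Next use the upper bounds in (5.16). For $i<j$, the value of $f_{\mathcal P}$ on $A_i$ is at most $B$ times any value of $f^{W_j}$ on $W_{i+1}\setminus W_{i+2}$. Its value on $A_j$ is at most $B$ times the value of $f^{W_j}$ on $W_j$. The paired sets have comparable volumes, and the two functions agree on $P_0^c$. Hence

$$\int f_{\mathcal P}^\theta\le C\int(f^{W_j})^\theta .$$

Lemma 5.1 now gives $J(f^{W_j};t,b)\le CJ(f_{\mathcal P};t,b)$ for all $t>0$. Since $|W_j|\le2^{-j}$, Theorem 3.1 provides a $j$ with $n^*J(f_{\mathcal P};a+j,b)\ge c$. Apply (J1) and the first part of Theorem 2.2, whose proof holds on any sample space, with $t=\lambda(a+j)$. $\square$

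## References

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51**, 2402–2425.

Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.* **22**, no. 27.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095.

Birgé, L. (1987). On the risk of histograms for estimating decreasing densities. *Ann. Statist.* **15**, 1013–1022.

Blanc, G., Canonne, C. L. and Waingarten, E. (2025). Instance-optimal uniformity testing and tracking. *Proc. IEEE Symposium on Foundations of Computer Science*.

Cai, T. T. and Yuan, M. (2014). Rate-optimal detection of very short signal segments. arXiv:1407.2812.

Daskalakis, C., Diakonikolas, I., Servedio, R. A., Valiant, G. and Valiant, P. (2013). Testing $k$-modal distributions: optimal algorithms via reductions. *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

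Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* **25**, 1870–1911.

Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* **36**, 1758–1785.

Fromont, M. and Laurent, B. (2006). Adaptive goodness-of-fit tests in a density model. *Ann. Statist.* **34**, 680–720.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 369–401.

Huang, L.-S. (1995). Testing goodness-of-fit based on a roughness measure. Technical Report M-904, Department of Statistics, Florida State University.

Inglot, T. and Ledwina, T. (1996). Asymptotic optimality of data-driven Neyman's tests for uniformity. *Ann. Statist.* **24**, 1982–2019.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.* **28**, 239–253.

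Kolaczyk, E. D. and Nowak, R. D. (2004). Multiscale likelihood analysis and complexity penalized estimation. *Ann. Statist.* **32**,500–527.

Ledwina, T. (1994). Data-driven version of Neyman's smooth test of fit. *J. Amer. Statist. Assoc.* **89**, 1000–1005.

Pensia, A., Jog, V. and Loh, P.-L. (2024). The sample complexity of simple binary hypothesis testing. *Proc. Conference on Learning Theory*.

Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Statist.* **40**, 752–769.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Wong, W. H. and Ma, L. (2010). Optional Pólya tree and Bayesian inference. *Ann. Statist.* **38**, 1433–1459.
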